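# Sequences of regressions and local checks of their fit

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: The fit of a sequence of regressions is commonly checked by inspecting the independences of its regression graph one at a time. For joint Gaussian distributions, we determine the graphs for which this is enough. There are only two cases. Either the deviance of the model is, for all data, at most a constant times the largest deviance of a single implied independence, or it can be arbitrarily large while all partial correlations that should vanish are arbitrarily small. The first case holds if and only if both undirected parts of the graph are chordal and one type of collision path is absent. The same condition characterizes the graphs that have one partial correlation test per missing edge with all tests asymptotically independent. The class is strictly larger than that of graphs Markov equivalent to directed acyclic graphs. We recognize it in polynomial time, construct the tests and show that they reproduce the deviance with an error bound valid for all data. For two chains of variables, the smallest covering model in the class corresponds to an optimal binary search tree.

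## 1 Introduction

A sequence of regressions is usually built in small steps. One selects regressors for each response and then decides which components of a joint response remain associated. Every omitted edge rests on a test of a conditional independence. Wermuth and Sadeghi (2012) derive a regression graph in this way for data on chronic pain and argue that its overall fit can be assessed from such local steps.

For exact independences this is correct: a Gaussian distribution that satisfies all of them belongs to the model. Observed partial correlations, however, are only small. We therefore ask: **for which regression graphs does a good fit of every implied independence guarantee a good fit of the model?**

Two seemingly unrelated regressions (Zellner, 1962) show that the answer depends on the graph. Take

$$p\longrightarrow i\ \text{- - -}\ k\longleftarrow q \tag{1}$$

and add a full line between $p$ and $q$. The only implied independences are $i\perp\!\!\!\perp q|p$ and $k\perp\!\!\!\perp p|q$. With independent standard Gaussian $Z_1,\dots,Z_5$, let

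$$Y_p=Z_1+\eta Z_2,\quad Y_q=Z_1-\eta Z_2,\quad Y_i=\tau Z_2+Z_3+\eta Z_4,\quad Y_k=-Z_3+\eta Z_5 .$$

The first partial correlation is at most $\tau$ in absolute value and the second is zero. Nevertheless, for any fixed small $\tau>0$, the divergence from the model tends to infinity as $\eta\to0$; see the proof of Lemma 7. Without the line between $p$ and $q$, no such example exists. Yet in both graphs the regressions of the responses are the same, and neither graph is Markov equivalent to a directed acyclic graph.

Section 2 gives the definitions and states the two theorems, and Section 3 interprets them for small graphs. Sections 4 and 5 collect tools and earlier results. Section 6 contains the algorithm and the proofs. Consequences for tests and for covering models follow in Section 7.

## 2 Concepts, notation and the two theorems

A ***regression graph*** $G$ has a set $N$ of $d$ nodes, divided into a context set $v$ and response components $g_1,\dots,g_J$. Full lines couple nodes within $v$. Each $g=g_j$ is a connected graph of dashed lines. Arrows that point to $g$ start in its ***past*** $\pi=g_{j+1}\cup\dots\cup g_J\cup v$. There are no other edges. We denote the number of missing edges by $m$ and assume $m\ge1$. A path or cycle is ***chordless*** if its nodes induce no further edge.

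For $A\subseteq g$, let $\mathrm{pa}(A)$ be the set of all parents of nodes in $A$. Let $\partial A$ be the set of nodes of $g\setminus A$ coupled to $A$. A ***connected response set*** is a nonempty subset of some $g$ that induces a connected graph.

Every positive definite matrix $\Sigma$ is in smooth one-to-one correspondence with the coordinates

$$(\Sigma_{vv})^{-1},\qquad B_g=\Sigma_{g\pi}\Sigma_{\pi\pi}^{-1},\qquad \Omega_g=\Sigma_{gg|\pi}\qquad(g=g_1,\dots,g_J),$$

where $\Sigma_{gg|\pi}$ is a conditional covariance matrix. The ***model*** $M(G)$ consists of those $\Sigma$ whose coordinates vanish at the missing edges. It is a closed submanifold of codimension $m$ of the positive definite matrices, and it is closed under multiplication by positive scalars. We say that $G$ ***implies*** $a\perp\!\!\!\perp b|c$ if this statement follows by the global Markov property of $G$.

**Proposition 1** (Richardson and Spirtes, 2002, Sections 7 and 8). *A regression graph implies $a\perp\!\!\!\perp b|c$ if and only if this statement holds for every $\Sigma\in M(G)$.*

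For a positive definite matrix $S$, define

$$K(S,\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-d,\qquad D(S)=\min_{\Sigma\in M(G)}K(S,\Sigma).$$

Here $K$ is twice the Kullback–Leibler divergence. If $S$ is the observed covariance matrix of $n$ observations, then $nD(S)$ is the likelihood ratio statistic of the model. We call $D$ the ***overall deviance***. The deviance of a single statement $a\perp\!\!\!\perp b|c$ is the minimum of $K(S,\Sigma)$ over all $\Sigma$ that satisfy it, and equals

$$\delta(a,b|c)=\log\det S_{aa|c}-\log\det S_{aa|b\cup c}.$$

For two nodes, $\delta(i,k|c)=-\log(1-r_{ik|c}^2)$, where $r_{ik|c}$ is the partial correlation in $S$. The ***local deviance*** $L(S)$ is the largest $\delta(a,b|c)$ among all statements implied by $G$. By Proposition 1, $L\le D$.

**Definition 1.** Let $A=\{h_1,\dots,h_l\}$, $l\ge2$, form a chordless path of dashed lines. Suppose that $h_1$ is the only child of $p$ in $A$ and that $h_l$ is the only child of $q$ in $A$. The collision path

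$$p\longrightarrow h_1\ \text{- - -}\ \cdots\ \text{- - -}\ h_l\longleftarrow q$$

is ***linked*** if $G$ does not imply $p\perp\!\!\!\perp q\,|\,\mathrm{pa}(A)\setminus\{p,q\}$.

**Definition 2.** A regression graph is ***tame*** if its graph of full lines and its graph of dashed lines are both chordal and it contains no linked path.

**Theorem 1.** *For a regression graph $G$, the following are equivalent.*

*(i) $G$ is tame.*

*(ii) There is a constant $C$ with $D(S)\le C\,L(S)$ for every positive definite $S$.*

*(iii) For some $\varepsilon>0$, $D$ is bounded on the set where $L\le\varepsilon$.*

*(iv) One can choose, for each missing $ik$-edge, one implied statement $i\perp\!\!\!\perp k|c$ so that the $m$ sample partial correlations are asymptotically independent under every $\Sigma\in M(G)$.*

*Whether these conditions hold can be decided in polynomial time.*

**Theorem 2.** *Let $G$ be tame. Algorithm 1 gives partial correlations $r_1,\dots,r_m$ with property (iv). Put $T=-\sum_s\log(1-r_s^2)$. There is a constant $C$, depending only on $G$, such that for every positive definite $S$,*

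$$T/m\le D\le C\,T\qquad\text{and}\qquad |D-T|\le C\,T^{3/2}.$$

No bound on the eigenvalues of $S$ is assumed. For a tame graph, the closed-form statistic $nT$ therefore differs from the likelihood ratio statistic by at most $C(nT)^{3/2}/\sqrt n$, however collinear the variables are. We make no attempt to optimize $C$.

## 3 Interpreting the criterion in small graphs

Directed acyclic graphs are tame. Since (ii) depends only on the independence structure, so is every regression graph that is Markov equivalent to one. By Theorem 2 of Wermuth and Sadeghi (2012), such an equivalence excludes all collision paths of the form (1). Tameness permits paths of this form, of any length, provided the other parents of their inner nodes separate their endpoints.

For graph (1) itself, Algorithm 1 gives $r_{pq}$, $r_{iq|p}$ and $r_{kp|q}$. These three numbers control the deviance, although the likelihood can be multimodal (Drton and Richardson, 2004).

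The criterion cannot be read off the skeleton. Add to (1) a node $h$ with arrows to both $i$ and $k$.

- If $p,h,q$ form a path of full lines, the graph is tame and the list is $r_{pq|h}$, $r_{iq|ph}$, $r_{kp|qh}$. This graph is not Markov equivalent to any directed acyclic, concentration or covariance graph.
- If instead $p\to h\leftarrow q$, then conditioning on $h$ links the path. The skeleton is the same chordal graph as before, but no set of independence tests bounds the deviance.

For seemingly unrelated regressions with an unconstrained residual covariance matrix, the answer depends on the regressors. If their distribution is unconstrained, the graph is tame just when the sets of regressors are nested. If the graph makes them mutually independent, as with separately randomized treatments, every pattern of arrows is tame.

In the chronic pain graph of Wermuth and Sadeghi (2012), pain and depression after treatment form a path (1) with their values before treatment. The latter two are coupled, so the path is linked. The reported residual correlation is only about $0.24$, and the authors also compare their estimates with a maximum-likelihood fit. Theorem 1 shows that, for this graph, some such additional check is needed in general.

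## 4 Deviances, distortions and projections

The deviance $\delta$ is twice a conditional mutual information. It is nonnegative and symmetric, and it obeys the chain rule

$$\delta(a,b\cup b'|c)=\delta(a,b|c)+\delta(a,b'|b\cup c).\tag{2}$$

If $a,b,c,c'$ partition the index set of a positive definite matrix $Q$, then Jacobi's identity for complementary minors gives

$$\delta_{Q^{-1}}(a,b|c)=\delta_Q(a,b|c').\tag{3}$$

The ***distortion*** $\Delta(S,\Sigma)$ is the smallest $t\ge0$ with $e^{-t}\Sigma\le S\le e^t\Sigma$ in the order of quadratic forms. This is the metric of Thompson (1963). It is unchanged by inversion and by nonsingular linear transformations. It does not increase when one passes to marginal or conditional covariance matrices. With $t=\Delta(S,\Sigma)$ and $\psi(t)=\min(t^2,t)$,

$$\psi(t)\le 3K(S,\Sigma),\qquad K(S,e^t\Sigma)\le 2d\,\psi(t).\tag{4}$$

To see this, write $K=\sum(e^x-1-x)$, where $x$ runs through the logarithms of the eigenvalues of $\Sigma^{-1}S$. One term is at least $e^{-t}-1+t\ge\psi(t)/3$. After $\Sigma$ is multiplied by $e^t$, every $x$ lies in $[-2t,0]$, so each term is at most $\min(x^2/2,|x|)\le2\psi(t)$. The first inequality in (4) also shows that the minimum defining $D$ is attained and that $D$ is continuous.

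For fixed $\Sigma$, the variables span a Euclidean space with the covariance as inner product. For $x\subseteq N$, let $E_x$ be the span of $Y_x$ and $P_x$ the projection on it. Let $E_{a|c}$ be the orthogonal complement of $E_c$ in $E_{a\cup c}$. Then $a\perp\!\!\!\perp b|c$ means $E_{a|c}\perp E_{b|c}$.

We write $x\bowtie y$ if $G$ implies $x\setminus y\perp\!\!\!\perp y\setminus x\,|\,x\cap y$. This holds trivially for nested sets. Since $E_x\cap E_y=E_{x\cap y}$, the relation says that $P_x$ and $P_y$ commute, or equivalently that $P_xE_y\subseteq E_y$, for every $\Sigma\in M(G)$. Sums and intersections of invariant subspaces are invariant. Hence

$$x\bowtie y\ \text{ and }\ x\bowtie y'\quad\Longrightarrow\quad x\bowtie (y\cup y')\ \text{ and }\ x\bowtie (y\cap y').\tag{5}$$

Below, $\lesssim$ denotes an inequality up to a factor that depends only on $G$.

## 5 Some earlier results on local checks of fit

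For directed acyclic graphs and chordal concentration graphs, the deviance is exactly a sum of deviances of single independences. This underlies the model search of Wermuth (1976) and is closely related to the test of Shipley (2000). We use it in the following form.

**Proposition 2** (Wermuth, 1980; Tarjan and Yannakakis, 1984). *The nodes of a chordal graph can be numbered, in linear time, so that the lower-numbered neighbours $c_i$ of each node $i$ form a complete set. Its concentration graph model equals the model of the directed acyclic graph with parent sets $c_i$. Hence its deviance is $\sum_i\delta(i,b_i|c_i)$, where $b_i$ contains the lower-numbered nodes not in $c_i$.*

Kauermann (1996) transferred closed-form estimation to covariance graphs by inverting the covariance matrix, and our treatment of the dashed lines uses that idea. Commuting projections are the defining feature of orthogonal designs (Tjur, 1984) and of lattice conditional independence models (Andersson and Perlman, 1993). Independences indexed by connected response sets appear in Drton (2009).

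Sadeghi and Wermuth (2016) compare lists of pairwise statements that define the same regression graph model exactly. Drton and Perlman (2007) test one partial correlation per edge and allow for the dependence among the tests. Phung and Shpitser (2026) describe the orthogonal complement of the tangent space of semiparametric Markov models.

Approximate independences have been studied by Kenig (2023) and by Drton, Henckel, Hollering and Misra (2024). They ask when small dependences force another dependence to be small, and Lemma 5 below is of this type. Jog and Loh (2015) give lower bounds for the divergence between Gaussian concentration graph models. Our question requires an upper bound for the divergence from the model. We know of no earlier characterization of (ii), (iii) or (iv) for regression graphs.

We also need the separation criterion in its augmented form.

**Proposition 3** (Richardson and Spirtes, 2002, Theorem 3.18). *Let $N'$ consist of $v$, of $a\cup b\cup c$ and of all their ancestors. Let $A_1,\dots,A_k$ be the connected components of the dashed lines within $N'\setminus v$. Form an undirected graph on $N'$ by keeping the full lines and making every $A_j\cup\mathrm{pa}(A_j)$ complete. Then $G$ implies $a\perp\!\!\!\perp b|c$ if and only if $c$ separates $a$ from $b$ in this graph.*

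The original statement omits those context components that are not anterior to $a\cup b\cup c$. They are disconnected from the rest of this graph and do not affect separation.

## 6 The algorithm and the proofs

### 6.1 Asymptotically independent partial correlations

Fix $\Sigma\in M(G)$. For an implied statement $s=(i\perp\!\!\!\perp k|c)$, let $u_s$ and $w_s$ be the standardized residuals of $Y_i$ and $Y_k$ given $Y_c$. They are orthogonal. We call a list of implied statements, one for each missing edge, an ***orthogonal list*** if for every $\Sigma\in M(G)$ and all $s\ne s'$,

$$\langle u_s,u_{s'}\rangle\langle w_s,w_{s'}\rangle+\langle u_s,w_{s'}\rangle\langle w_s,u_{s'}\rangle=0.\tag{6}$$

**Lemma 1.** *A list has property (iv) if and only if it is orthogonal. For an orthogonal list, with $T=-\sum_s\log(1-r_s^2)$, there is a $\gamma>0$ such that $D(S)\le\gamma$ implies $|D-T|\lesssim D^{3/2}$ and $D\le2T$.*

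*Proof.* Regard $H=S-\Sigma$ as a bilinear form on the Euclidean space defined by $\Sigma$, with norm $\|H\|^2=\operatorname{tr}(\Sigma^{-1}H\Sigma^{-1}H)$. For $\|H\|\le1/2$,

$$K(S,\Sigma)=\tfrac12\|H\|^2+O(\|H\|^3),\qquad r_s(S)=H(u_s,w_s)+O(\|H\|^2),\tag{7}$$

with constants depending only on $d$. The first expansion follows from the eigenvalues. For the second, $r_s(S)$ is the partial correlation under $S$ of $u_s$ and $w_s$ given a $\Sigma$-orthonormal basis of $E_c$. The covariance matrix of these variables under $S$ is the identity plus a restriction of $H$, and one takes its Schur complement.

For a sample from $\Sigma$, the variables $\sqrt n\,H(u_s,w_s)$ are asymptotically jointly Gaussian. By the formula for Gaussian fourth moments, their variances are one and their covariances are the left side of (6). This proves the first claim.

Now let $S$ be given and let $\Sigma$ minimize $K(S,\cdot)$ on $M(G)$. The derivative of $K(S,\cdot)$ at $\Sigma$ in direction $X$ is $-\operatorname{tr}(\Sigma^{-1}X\Sigma^{-1}H)$, so $H$ is normal to $M(G)$. The $m$ tensors $(u_s\otimes w_s+w_s\otimes u_s)/\sqrt2$ are also normal, by (7), since $r_s$ vanishes on $M(G)$. By (6) they are orthonormal, and so they form a basis of the normal space. Thus

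$$\tfrac12\|H\|^2=\sum_sH(u_s,w_s)^2 .$$

For small $D$, (4) gives $\|H\|^2\lesssim D$. Then (7) yields $|D-T|\lesssim D^{3/2}$, and $D\le2T$ follows if $\gamma$ is small enough. ∎

### 6.2 Tame graphs

**Algorithm 1.** (Obtaining one statement per missing edge.) *Start from a regression graph whose graphs of full and of dashed lines are chordal.*

1. *Number $v$ as in Proposition 2 and list $i\perp\!\!\!\perp b_i\,|\,c_i$ for each $i\in v$.*
2. *Number each response component $g$ in the same way. For each $i\in g$, list $i\perp\!\!\!\perp b_i\,|\,a_i\cup\pi$, where $a_i$ contains the higher-numbered nodes of $g$.*
3. *For each $g$ and each $p\in\pi$, delete the children of $p$ from $g$ and record the connected components of what remains. For each recorded set $A$, let $b_A$ contain all $p$ for which it was recorded. List $A\perp\!\!\!\perp b_A\,|\,\mathrm{pa}(A)$.*
4. *Split each listed statement $\{i_1,i_2,\dots\}\perp\!\!\!\perp\{k_1,k_2,\dots\}\,|\,c$ into the statements $i_\mu\perp\!\!\!\perp k_\nu\,|\,c\cup\{i_1,\dots,i_{\mu-1},k_1,\dots,k_{\nu-1}\}$.*

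Every missing edge occurs exactly once. By (2), $T$ is the sum of the deviances of the statements in steps 1 to 3. A connected set $A$ is recorded for $p$ just when it contains no child of $p$ and every node of $\partial A$ is a child of $p$. Hence

$$b_A=\{p\in\pi\setminus\mathrm{pa}(A):\ p\in\mathrm{pa}(h)\text{ for all }h\in\partial A\}.\tag{8}$$

We use (8) for all connected response sets; those not recorded have $b_A=\emptyset$.

The absence of linked paths enters only through the next lemma.

**Lemma 2.** *If $G$ has no linked path, then for every connected response set $A$,*

$$\mathrm{pa}(h)\bowtie\mathrm{pa}(A)\quad\text{for all }h\in\partial A.\tag{9}$$

*Proof.* Suppose that (9) fails for $A$ and $h$, and put $x=\mathrm{pa}(h)$. The set $A\cup\{h\}$ is a union of chordless dashed paths starting at $h$. By (5), there is such a path $h=h_1,\dots,h_l$ for which $x\bowtie y'$ fails, where $y'=\mathrm{pa}(\{h_2,\dots,h_l\})$. Take $l$ minimal. Then $x\bowtie y$ holds for $y=\mathrm{pa}(\{h_2,\dots,h_{l-1}\})$, which is empty if $l=2$.

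For some $\Sigma\in M(G)$, the concentration matrix $\Theta$ of $Y_{x\cup y'}$ has $\Theta_{pq}\neq0$ with $p\in x\setminus y'$ and $q\in y'\setminus x$. The only child of $p$ on the path is $h_1$. Every node of $R=y'\setminus(x\cup y)$ has $h_l$ as its only child on the path. As no path is linked, $\Theta_{pR}=0$.

Therefore $q\in y\setminus x$. Moreover, after marginalising over $R$, the concentration of the pair $p,q$ is

$$\Theta_{pq}-\Theta_{pR}\Theta_{RR}^{-1}\Theta_{Rq}=\Theta_{pq}\ne0 .$$

This contradicts $x\bowtie y$. ∎

**Lemma 3.** *Suppose that the graphs of full and of dashed lines are chordal and that (9) holds for the sets recorded in step 3. Then Algorithm 1 gives an orthogonal list. Moreover, for $\Sigma\in M(G)$, put $U_A=E_{A|\pi}$ and $W_A=E_{b_A|\mathrm{pa}(A)}$. Then any two distinct recorded subsets of one $g$ satisfy*

$$U_A\perp U_{A'}\quad\text{or}\quad W_A\perp W_{A'}.\tag{10}$$

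*Proof.* Fix $\Sigma\in M(G)$. The statements of step 1 hold by Proposition 2. Those of step 2 hold by Proposition 2, applied to the covariance matrix $\Omega_g^{-1}$, and by (3). Those of step 3 hold since the regression of $Y_A$ on its past involves only $\mathrm{pa}(A)$. This also gives $E_{A|\mathrm{pa}(A)}=U_A$.

We first prove (10). If $A$ and $A'$ are disjoint and uncoupled, then $U_A\perp U_{A'}$ by the zeros of $\Omega_g$. Otherwise $A\cup A'$ is connected. After exchanging the two sets if necessary, $A'$ then contains a node $h\in\partial A$. Each $p\in b_A$ is a parent of $h$ by (8), and (9) gives

$$Y_p-P_{\mathrm{pa}(A)}Y_p\in E_{\mathrm{pa}(h)}\subseteq E_{\mathrm{pa}(A')}.$$

These residuals span $W_A$, and $W_{A'}$ is orthogonal to $E_{\mathrm{pa}(A')}$. This proves (10).

To a statement $a\perp\!\!\!\perp b|c$ of steps 1 to 3, attach its first space $E_{a|c}$ and its second space $E_{b|c}$. The two are orthogonal. The pairs $(u_s,w_s)$ produced in step 4 are all pairs from their Gram–Schmidt bases, so (6) holds within one statement.

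For two different statements, (6) holds whenever one space of one statement is orthogonal to both spaces of the other. This settles four cases.

- One statement belongs to $g$ and the other involves only its past. The first space of the former is orthogonal to $E_\pi$.
- Both come from step 1, for nodes $i>i'$. The first space for $i$ is orthogonal to all lower-numbered context variables.
- Both come from step 2, for nodes $i>i'$ of the same $g$. The first space for $i$ lies in $E_{a_{i'}\cup\pi}$, to which both spaces for $i'$ are orthogonal.
- They come from steps 2 and 3 for the same $g$. The second space from step 3 lies in $E_\pi$, to which both spaces from step 2 are orthogonal.

There remain two statements of step 3 for the same $g$. For these, the second product in (6) vanishes since $U_A\perp E_\pi$, and the first vanishes by (10). ∎

Lemma 1 applies only when $S$ is already known to be near the model. The next lemma removes this restriction.

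**Lemma 4.** *For a tame graph, $D\lesssim T$ for all positive definite $S$.*

*Proof.* We use induction on the number of response components. If there is none, $D=T$ by Proposition 2. Otherwise let $g=g_1$, so that $\pi=N\setminus g$. The subgraph induced by $\pi$ is tame, its model is the margin of $M(G)$, and its list is part of the list for $G$. By induction, its model contains a matrix $\Gamma$ with $K(S_{\pi\pi},\Gamma)\lesssim T$. In particular, every implied statement within $\pi$ has deviance $\lesssim T$. Let $\hat B$ and $\hat\Omega$ be the coordinates $B_g$ and $\Omega_g$ of $S$.

*Step 1: all omitted regressors.* We show, by downward induction on $|A|$, that every connected $A\subseteq g$ satisfies

$$\lambda_A:=\delta(A,\pi\setminus\mathrm{pa}(A)\,|\,\mathrm{pa}(A))\lesssim T.\tag{11}$$

For $A=g$, $\lambda_A$ is zero or a term of $T$. For smaller $A$ and $x\subseteq\pi$, put $F(x)=\delta(A,\pi\setminus x|x)$. By (2),

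$$\begin{aligned}F(x\cap y)-F(x)&=\delta(A,x\setminus y\,|\,x\cap y)\\&\le\delta(A\cup(y\setminus x),x\setminus y\,|\,x\cap y)\\&\le\delta(y\setminus x,x\setminus y\,|\,x\cap y)+F(y).\end{aligned}\tag{12}$$

Let $\partial A=\{h_1,\dots,h_k\}$ and $x_j=\mathrm{pa}(A\cup\{h_j\})$. Then $F(x_j)\le\lambda_{A\cup\{h_j\}}\lesssim T$. For $j'\ne j$, Lemma 2 applied to $A\cup\{h_j\}$ gives $x_j\bowtie\mathrm{pa}(h_{j'})$. Also $x_j\bowtie\mathrm{pa}(A)$, since these sets are nested. By (5), $x_j\bowtie x_{j'}$, and hence $x_j\bowtie(x_1\cap\dots\cap x_{j-1})$.

Repeated use of (12) now gives $F(x_1\cap\dots\cap x_k)\lesssim T$. By (8), this intersection is $\mathrm{pa}(A)\cup b_A$. Since

$$\lambda_A=\delta(A,b_A|\mathrm{pa}(A))+F(\mathrm{pa}(A)\cup b_A),$$

the bound (11) follows.

*Step 2: the residual covariances.* Apply Proposition 2 to the matrix $\hat\Omega^{-1}$ and the graph on $g$. By (3), the resulting deviance is the sum of the terms of $T$ listed for $g$ in step 2 of the algorithm. So there is a positive definite $\Omega$, with zeros at the missing dashed lines, such that $K(\hat\Omega^{-1},\Omega^{-1})\le T$. Let $t$ be the larger of $\Delta(\hat\Omega,\Omega)$ and $\Delta(S_{\pi\pi},\Gamma)$. By (4), $\psi(t)\lesssim T$.

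*Step 3: the regression coefficients.* Give $\mathbb R^g$ the inner product $\Omega$ and $\mathbb R^\pi$ the inner product $\Gamma$. For a member of $M(G)$ with residual covariance $\Omega$ and margin $\Gamma$, these spaces are copies of $E_{g|\pi}$ and $E_\pi$. Thus $U_A=\mathbb R^A$, and $W_A$ is orthogonal to $\mathbb R^{\mathrm{pa}(A)}$. View a $g\times\pi$ matrix $X$ as the bilinear form $\alpha^{\mathsf T}X\Gamma\beta$, which has squared norm $\operatorname{tr}(\Omega^{-1}X\Gamma X^{\mathsf T})$.

Let $\mathcal B$ be the space of matrices with zeros at the missing arrows. Its members vanish on each $U_A\times W_A$. The spaces $U_A\otimes W_A$ are mutually orthogonal by (10), and their dimensions add up to the number of missing arrows. They therefore span the orthogonal complement of $\mathcal B$. If $B$ is the projection of $\hat B$ on $\mathcal B$, then $\|\hat B-B\|^2$ is the sum, over the recorded sets $A$, of the squared norms of $\hat B$ restricted to $U_A\times W_A$.

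Fix $A$. Let $B^A$ be the matrix of coefficients for regressing $Y_A$ on $Y_{\mathrm{pa}(A)}$ under $S$, extended by zeros to size $A\times\pi$. It vanishes on $U_A\times W_A$. For $X=\hat B_{A\pi}-B^A$, we have $XS_{\pi\pi}X^{\mathsf T}=S_{AA|\mathrm{pa}(A)}-\hat\Omega_{AA}$. The term for $A$ is thus at most

$$\operatorname{tr}(\Omega_{AA}^{-1}X\Gamma X^{\mathsf T})\le e^{2t}\operatorname{tr}\{\hat\Omega_{AA}^{-1}(S_{AA|\mathrm{pa}(A)}-\hat\Omega_{AA})\}\le e^{2t}(e^{\lambda_A}-1).$$

The last step uses $\operatorname{tr}Q\le\det(I+Q)-1$ for positive semidefinite $Q$. Hence $\kappa=\|\hat B-B\|$ satisfies

$$\kappa^2\le e^{2t}\sum_A(e^{\lambda_A}-1).\tag{13}$$

*Step 4: combining the parts.* Let $\Sigma\in M(G)$ be given by $(\Gamma,B,\Omega)$ and let $\Sigma'$ be given by $(\Gamma,\hat B,\Omega)$. One linear transformation makes both $S$ and $\Sigma'$ block diagonal, so $\Delta(S,\Sigma')\le t$. In suitable coordinates, $\Sigma=I$ and $\Sigma'=ZZ^{\mathsf T}$, where $Z$ is block triangular with identity diagonal blocks and an off-diagonal block of norm at most $\kappa$. Both $Z$ and $Z^{-1}$ have operator norm at most $1+\kappa$. Therefore

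$$\Delta(S,\Sigma)\le t+2\log(1+\kappa).$$

By (11), (13) and $\psi(t)\lesssim T$, the right side is $\lesssim\sqrt T$ for $T\le1$ and $\lesssim T$ for $T\ge1$. The second inequality of (4) gives $D\lesssim T$. ∎

### 6.3 Graphs that are not tame

A counterexample has to make every implied statement nearly true. We first reduce these statements to three types:

(a) $a\perp\!\!\!\perp b\,|\,v\setminus(a\cup b)$, for disjoint, uncoupled $a,b\subseteq v$;

(b) $A\perp\!\!\!\perp\pi\setminus\mathrm{pa}(A)\,|\,\mathrm{pa}(A)$, for a connected response set $A$;

(c) $a\perp\!\!\!\perp b\,|\,\pi$, for disjoint, uncoupled subsets $a,b$ of one $g$.

**Lemma 5.** *If all statements of types (a) to (c) have deviance at most $\varepsilon$, then $L\le(2d+1)\varepsilon$.*

*Proof.* Let $G$ imply $a\perp\!\!\!\perp b|c$. In the graph of Proposition 3, split $N'\setminus c$ into uncoupled sets $a^*\supseteq a$ and $b^*\supseteq b$. Number the sets $A_j$ from the past to the future.

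Consider the Gaussian density $f_v\prod_jf_{A_j|\mathrm{pa}(A_j)}$ on $N'$. Its conditional densities are those of $S$, and $f_v$ is the best fit to $S_{vv}$ under $a^*\cap v\perp\!\!\!\perp b^*\cap v\,|\,c\cap v$. This density is a product of functions that each omit $a^*$ or $b^*$, so it satisfies $a\perp\!\!\!\perp b|c$. Hence $\delta(a,b|c)$ is at most its divergence $K$ from $S_{N'N'}$.

That divergence is one deviance of type (a) plus

$$\sum_j\delta(A_j,N_j\setminus\mathrm{pa}(A_j)\,|\,\mathrm{pa}(A_j)),\qquad N_j=v\cup A_1\cup\dots\cup A_{j-1}.$$

If $A_j\subseteq g$, then $N_j\subseteq\pi\cup g$, and $N_j\cap g$ is uncoupled to $A_j$. By (2), the $j$th term is at most one deviance of type (b) plus one of type (c). ∎

**Lemma 6.** *If $G$ does not imply $p\perp\!\!\!\perp q|c$, then the supremum of $r_{pq|c}^2$ over $M(G)$ is one.*

*Proof.* The partial covariance is a rational function of the free coordinates, and it is not identically zero. It is therefore nonzero at a point where $(\Sigma_{vv})^{-1}$ and all $\Omega_g$ are strictly diagonally dominant, with nonzero entries at all edges.

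We represent this distribution by independent Gaussian sources, as in the canonical directed acyclic graph of Richardson and Spirtes (2002). Each residual of a response is a signed sum of its own source and one source for each dashed line at its node. The context variables are themselves sources, conditioned on one auxiliary variable $Y_i\pm Y_k+\xi_{ik}$ for each full line, where $\xi_{ik}$ is a further source. Diagonal dominance makes this possible with positive source variances $\omega_j$.

Keep the signs and all $B_g$ fixed. The original and the auxiliary variables then have covariance matrix $\Phi=R\operatorname{diag}(\omega)R^{\mathsf T}$ for a fixed matrix $R$. For every positive $\omega$, conditioning on the auxiliary variables gives a member of $M(G)$.

Let $c'$ be $c$ together with the auxiliary variables. For a set $\mathcal J$ of $|c'|+1$ sources, let $\alpha_{\mathcal J}$ and $\beta_{\mathcal J}$ be the minors of $R$ with columns $\mathcal J$ and with rows $(p,c')$ and $(q,c')$, respectively. Put $\omega_{\mathcal J}=\prod_{j\in\mathcal J}\omega_j$. Writing the partial correlation in terms of minors of $\Phi$ and using the Cauchy–Binet formula gives

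$$r_{pq|c}^2=\frac{(\sum\alpha_{\mathcal J}\beta_{\mathcal J}\omega_{\mathcal J})^2}{(\sum\alpha_{\mathcal J}^2\omega_{\mathcal J})(\sum\beta_{\mathcal J}^2\omega_{\mathcal J})}.$$

Some $\mathcal J$ has $\alpha_{\mathcal J}\beta_{\mathcal J}\neq0$. Set $\omega_j=1$ on this set and let the other variances tend to zero. The ratio then tends to one. ∎

**Lemma 7.** *Suppose that $G$ is not tame. For any $\varepsilon>0$ and $t>0$, there is a continuous family of positive definite matrices $S_\theta$, $0\le\theta\le1$, such that $S_0\in M(G)$, $L(S_\theta)\le\varepsilon$ for all $\theta$, and $\Delta(S_1,\Sigma)>t$ for all $\Sigma\in M(G)$.*

*Proof.* Each construction has parameters $\tau,\sigma\in(0,1)$. Variables that are not mentioned are standard Gaussian and independent of all others.

*Case 1: a linked path.* Use the notation of Definition 1, let $A\subseteq g$, and put $c=\mathrm{pa}(A)\setminus\{p,q\}$. Take the distribution of the past $Y_\pi$ from a member of $M(G)$. Let $z_p$ and $z_q$ be the standardized residuals of $Y_p$ and $Y_q$ given $Y_c$. By Lemma 6, after changing the sign of $z_q$ if necessary, $\eta=\|z_p-z_q\|>0$ can be made as small as we wish. The unit vector $z=(z_p-z_q)/\eta$ satisfies

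$$\langle z,z_p\rangle=-\langle z,z_q\rangle=\eta/2 .$$

Let $\Lambda$ be the matrix of the quadratic form $\sum_{j<l}(\alpha_{h_j}-\alpha_{h_{j+1}})^2$. Give $Y_A$ residuals that are independent of the past and have covariance matrix $\Omega=\Lambda+\sigma^2I$. Let the conditional mean be $\theta\tau z$ for $Y_{h_1}$ and zero for the other nodes of $A$. This defines $S_\theta$, and $S_0\in M(G)$.

Since $z\in E_{\mathrm{pa}(A)}$, the only statements of types (a) to (c) that can fail are those of type (b) for sets $A'$ with $h_1\in A'$ and $A\not\subseteq A'$. With $a=A\cap A'$, the deviance of such a statement is at most

$$\log\{1+\tau^2(\Omega_{aa}^{-1})_{h_1h_1}\}.$$

Proper principal submatrices of $\Lambda$ are positive definite, so this is $\lesssim\tau^2$, uniformly in $\sigma$ and $\eta$. By Lemma 5, we can fix $\tau$ so that $L(S_\theta)\le\varepsilon$.

Suppose that $\Delta(S_1,\Sigma)\le t$ for some $\Sigma\in M(G)$, with regression coefficients $B$. For $\alpha\in\mathbb R^A$, the variable $\alpha^{\mathsf T}(Y_A-B_{A\pi}Y_\pi)$ has variance $\alpha^{\mathsf T}\Sigma_{AA|\pi}\alpha\le e^t\alpha^{\mathsf T}\Omega\alpha$ under $\Sigma$. Its variance under $S_1$ is therefore at most $e^{2t}\alpha^{\mathsf T}\Omega\alpha$.

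Under $S_1$, project the components of $Y_A-B_{A\pi}Y_\pi$ on the span of $z_p$ and $z_q$. By the missing arrows, the result is $\tau z-\beta z_p$ for $h_1$, $-\beta'z_q$ for $h_l$, and zero for the other nodes, with some numbers $\beta,\beta'$. Choose for $\alpha$ the indicator vectors of $\{h_1\}$, of $\{h_l\}$ and of $A$. This gives

$$|\beta|\le3e^t,\qquad|\beta'|\le2e^t,\qquad\|\tau z-\beta z_p-\beta'z_q\|\le e^t\sigma\sqrt l .$$

Taking the inner product with $z$ yields $\tau\le e^t(\sigma\sqrt l+3\eta)$. This is false when $\sigma$ and $\eta$ are small enough.

*Case 2: a chordless cycle of dashed lines*, with nodes $1,\dots,l$ and $l\ge4$. For orthonormal vectors $\xi,\zeta_3,\dots,\zeta_{l-1}$, put

$$X_1=\xi,\qquad X_2=\xi+(2\theta-1)\tau(\zeta_3+\dots+\zeta_{l-1}),$$

$$X_3=-\zeta_3,\qquad X_j=\zeta_{j-1}-\zeta_j\ \ (3<j<l),\qquad X_l=\zeta_{l-1}+\tau\xi .$$

Give the cycle the covariance matrix $Q_\theta$, equal to the Gram matrix of these vectors plus $\sigma^2I$. The only entry at a missing edge that can be nonzero is $\langle X_2,X_l\rangle=2\theta\tau$. In particular, $S_0\in M(G)$.

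Only statements of type (c) with nodes $2$ and $l$ on opposite sides can fail. In such a statement, $a\cup b$ omits node $1$ and at least one of $3,\dots,l-1$. At $\tau=0$, the vectors $X_j$ with $j\in a\cup b$ are then linearly independent. For small $\tau$, the deviance is thus $\lesssim\tau^2$, uniformly in $\theta$ and $\sigma$. Fix $\tau$ by Lemma 5 as before.

Suppose that, along a sequence $\sigma\to0$, there were members of $M(G)$ within distortion $t$ of $S_1$. Their conditional covariance matrices for the cycle, given the past, are within distortion $t$ of $Q_1$. A subsequence converges to the Gram matrix of vectors $V_1,\dots,V_l$. These are orthogonal at all missing edges, have $V_1\neq0$, and satisfy every linear relation that holds among the $X_j$ at $\theta=1$. Two such relations are

$$V_3+\dots+V_l=\tau V_1,\qquad V_2-V_1+\tau\sum_{j=3}^{l-1}(l-j)V_j=0 .$$

The inner product of the first with $V_1$ gives $\langle V_1,V_l\rangle=\tau\|V_1\|^2$. That of the second with $V_l$ then gives $\langle V_{l-1},V_l\rangle=\|V_1\|^2$. Finally, that of the first with $V_l$ gives

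$$\|V_1\|^2+\|V_l\|^2=\tau^2\|V_1\|^2,$$

which is impossible for $\tau<1$.

*Case 3: a chordless cycle of four or more full lines.* Give the cycle the covariance matrix $Q_\theta^{-1}$. By (3), the deviances of type (a) are those bounded in Case 2, and the other two types vanish. If $\Sigma\in M(G)$ is within distortion $t$ of $S_1$, then the block of $(\Sigma_{vv})^{-1}$ on the cycle has zeros at the missing edges and is within distortion $t$ of $Q_1$. Case 2 excludes this for small $\sigma$. ∎

### 6.4 Proofs of the theorems

*Proof of Theorem 2.* By Lemmas 2 and 3, the list is orthogonal, so it has property (iv) by Lemma 1. We have $T\le mL\le mD$, and $D\lesssim T$ by Lemma 4. For $T$ below some positive constant, it follows that $D\le\gamma$, and Lemma 1 gives $|D-T|\lesssim T^{3/2}$. For $T$ above that constant, $|D-T|\lesssim T\lesssim T^{3/2}$. ∎

*Proof of Theorem 1.* By Theorem 2 and $T\le mL$, (i) implies (ii) and (iv). Clearly (ii) implies (iii). If $G$ is not tame, Lemma 7 and (4) give $L(S_1)\le\varepsilon$ and $D(S_1)\ge\psi(t)/3$ for arbitrary $\varepsilon$ and $t$. So (iii) implies (i).

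Suppose that (iv) holds but $G$ is not tame. Take $\gamma$ from Lemma 1, and apply Lemma 7 with $\varepsilon<\gamma/(2m)$ and $\psi(t)>3\gamma$. By continuity, $D(S_\theta)=\gamma$ for some $\theta$. Lemma 1 then gives $\gamma\le2T\le2m\varepsilon<\gamma$, a contradiction. So (iv) implies (i).

To decide tameness, check that the two undirected graphs are chordal, and check (9) only for the sets recorded in step 3. There are at most $d^2$ such sets, so this takes at most $d^3$ uses of Proposition 3. A tame graph passes by Lemma 2. A graph that passes satisfies (iv) by Lemmas 3 and 1, and hence is tame. ∎

## 7 Consequences for tests and for covering models

For a graph that is not tame, no sample size removes the gap between local and overall tests.

**Corollary 1.** *Suppose that $G$ is not tame, and fix a sample size $n>d$, a level $\alpha\in(0,1)$ and $\varepsilon>0$. There is a Gaussian distribution under which every level $\alpha$ partial correlation test of an implied independence rejects with probability at most $\alpha+\varepsilon$, while a test based on $D$, of level at most $\alpha$, rejects with probability at least $1-\varepsilon$.*

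*Proof.* For a sample from $\Sigma^*$, the distributions of $K(S,\Sigma^*)$ and $\Delta(S,\Sigma^*)$ do not depend on $\Sigma^*$. Under the model, $D(S)\le K(S,\Sigma^*)$, so the upper $\alpha$-quantile of the latter is a valid critical value for $D$.

Take for $\Sigma^*$ the matrix $S_1$ of Lemma 7. By the triangle inequality for $\Delta$ and by (4), the power of this test tends to one as $t$ grows. The distribution of a sample partial correlation depends on $\Sigma^*$ only through the population value, and does so continuously. For all implied independences, these values can be made arbitrarily small at the same time. ∎

One remedy is to pass to a tame ***covering model***, in the sense of Cox and Wermuth (1990), by adding edges. Even for two chains, the number of arrows needed is a well-studied quantity from another field.

Let the context variables form a chain of full lines and the responses a chain of dashed lines, each numbered $1,\dots,l$ along its chain. Mark the point $(p,i)$ of the $l\times l$ grid for each arrow $p\to i$. A set of points is ***arborally satisfied*** if any two of its points that share neither a row nor a column span a closed rectangle containing a third point of the set. Demaine, Harmon, Iacono, Kane and Pătraşcu (2009) proved that these sets are exactly the records of binary search trees with rotations, where $(p,i)$ means that key $i$ is touched at time $p$.

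**Proposition 4.** *A regression graph formed from two such chains is tame if and only if its set of arrows is arborally satisfied. Suppose that each context node $p$ has exactly one child $i_p$. Then the least number of arrows in a tame covering graph with the same lines equals the least total number of nodes touched by a binary search tree that searches for $i_1,\dots,i_l$ in turn, with rotations allowed and a free choice of the initial tree.*

*Proof.* Both chains are chordal. Take arrows $p\to i$ and $q\to k$ with $p\ne q$ and $i\ne k$, and let $A$ be the interval of responses from $i$ to $k$. The arrows form a path as in Definition 1 just when the two sides $\{p,q\}\times A$ of their rectangle contain no further point. This path is linked just when no parent of $A$ lies strictly between $p$ and $q$. Together, the two conditions say that the rectangle contains no third point. The second claim follows from the first and from the correspondence of Demaine et al. (2009). ∎

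A fixed balanced search tree thus gives a tame covering graph with $O(l\log l)$ of the $l^2$ possible arrows. When $i_1,\dots,i_l$ is the bit-reversal permutation, every binary search tree needs order $l\log l$ steps (Wilber, 1989), so this order cannot be improved.
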